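\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{What Does Bias Buy? The Optimal Metropolis-Hastings Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much computation can an MCMC algorithm save by giving up exactness? We answer this for posteriors built from $N$ log-concave likelihood terms in $d$ dimensions, each available as a black box. On well-conditioned posteriors, a random walk accept/reject decision with error $\epsilon\le 1/d$ in detailed balance costs $\min\{N,\,d+\sqrt d\,\min(d,\log(1/\epsilon))\}$ likelihood evaluations, up to powers of $\log N$. The lower bound allows any polynomial amount of preprocessing. The upper bound comes from a test that learns its own bounds on the likelihood terms, using only convexity. If the posterior is well-conditioned only around its bulk, the price of exactness can be almost a factor of $N$: with $B$ evaluations our chain has risk $N^{o(1)}/B$, whereas every unbiased sampler has risk at least $N^{1-o(1)}/B$.
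\end{abstract}

\section{Introduction}

The Metropolis-Hastings (MH) algorithm reads a whole dataset each time it decides on a proposal. \citet{kcw} replaced this decision by a sequential test on a subsample, and used the test to argue a broader thesis. In their view MCMC is slow because it insists on being unbiased, so an algorithm with a finite budget should have a knob that trades bias for speed.

To prove this thesis one needs a fast approximate algorithm together with a lower bound for \emph{all} exact ones. Later work has, if anything, pointed the other way. Approximate tests without control variates typically read a constant fraction of the data \citep{bdh}, and broad families of subsampling chains cannot gain much \citep{jps}. Taylor control variates make approximate methods fast \citep{bdh,quiroz}. But given analytic bounds on each likelihood term, exact methods are fast too \citep{firefly,cornish,prado}. \citet{tuna} found the optimal batch size of exact tests when such bounds are supplied, and argued against inexact ones. \citet{jmmd} studied the trade-off by comparing upper bounds. We know of no earlier result that determines the cost of an MH decision as a function of its bias.

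In this paper we determine that function for log-concave likelihoods when no bounds on the individual terms are supplied, and we prove the thesis in this setting. Up to logarithms, a decision on a well-conditioned posterior costs $d$ evaluations for every error between $1/d$ and $e^{-\sqrt d}$. The cost then grows linearly in $\log(1/\epsilon)$, until it reaches $d^{3/2}$, the cost of exactness. On a larger class of posteriors, no unbiased sampler does substantially better than full-data MH, while a very small bias reduces the risk by a factor $N^{1-o(1)}$.

The reason is geometric. A convex function that is small at a few random points, placed about $\sqrt{\log(1/\epsilon)}$ times farther out than a typical sample, is small on all but an $\epsilon$ fraction of the posterior. To be \emph{certain} that it is small we must enclose the sample in the convex hull of the points examined, and this takes us about $\sqrt d$ times farther out.

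Section~\ref{sec:model} defines the budget, and Section~\ref{sec:tradeoff} states the two main theorems. We construct the test in Section~\ref{sec:test} and analyze it in Section~\ref{sec:analysis}. Section~\ref{sec:example} applies it to non-smooth losses, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{The Metropolis-Hastings Budget}\label{sec:model}

The target is
\[
\cS_0(\theta)\propto\rho(\theta)e^{-F(\theta)},\qquad F=\sum_{i=1}^N f_i,
\]
where the prior $\rho$ is known and each $f_i:\R^d\to\R$ is convex. Given a proposal density $q$, the \emph{full test} accepts a move from $\theta$ to $\theta'$ with probability
\[
P_a=\min(1,\varrho),\qquad \varrho=\frac{\cS_0(\theta')q(\theta|\theta')}{\cS_0(\theta)q(\theta'|\theta)}.
\]
A \emph{stationary pair} is $\theta\sim\cS_0$, $\theta'\sim q(\cdot|\theta)$. We write $Z$ for a standard Gaussian vector and $\gamma$ for its law. The letters $c,C$ denote positive absolute constants.

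A \emph{query} returns the value and the least-norm subgradient of one $f_i$ at one point. Our algorithm uses subgradients only at the origin, but the lower bounds allow them everywhere.

A \emph{test} has two randomized phases. The setup makes at most $Q$ queries and stores whatever it likes. The decision phase receives this store and a pair $(\theta,\theta')$, adaptively queries any terms at any points, and accepts or rejects. Nothing is carried from one decision to the next. Let $a(\theta,\theta')$ be the acceptance probability given the setup. For a stationary pair independent of the setup, the \emph{cost} $m$ is the expected number of queries in a decision, and the \emph{acceptance rate} is $\E a$. The \emph{error} is
\begin{equation}\label{eq:error}
\E\iint\big|\cS_0(\theta)q(\theta'|\theta)a(\theta,\theta')-\cS_0(\theta')q(\theta|\theta')a(\theta',\theta)\big|\,d\theta\,d\theta'.
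\end{equation}
Zero error means detailed balance. The error is at most $2\E|a-P_a|$, so our lower bounds also apply to the error measure of \citet{kcw}.

Like other control variate methods, we work in coordinates in which the posterior has been roughly centered and scaled. We do not count the cost of finding these coordinates, or of burn-in.

\section{Exact MCMC and the Bias-Cost Tradeoff}\label{sec:tradeoff}

Call $F$ \emph{well-conditioned} if it is $C^2$, if $\frac12I\preceq\nabla^2F\preceq\frac32I$, and if the distribution proportional to $e^{-F}$ has its mean in the unit ball. A well-conditioned instance has a flat prior and convex terms with such a sum. The terms need not resemble each other, and a few of them may carry all the information about some direction.

\begin{theorem}\label{thm:curve}
Let $N\ge d\ge2$ and $0\le\epsilon\le1/d$. Use the proposal $\theta'=\theta+Z/\sqrt d$, and put
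\[
m^*=\min\Big\{N,\ d+\sqrt d\,\min\big(d,\log(1/\epsilon)\big)\Big\}.
\]
Call a test valid if it has error at most $\epsilon$ and acceptance rate at least $1/10$ on every well-conditioned instance.
\begin{enumerate}
\item[(a)] There is a valid test with $Q\le CN(d+\log N)$ and cost at most $Cm^*\log^2N$ on every well-conditioned instance.
\item[(b)] Every valid test with setup budget $Q\ge N$ has $m+1\ge c\,m^*/\log^8Q$ on some well-conditioned instance.
\end{enumerate}
\end{theorem}

An exact algorithm could try to avoid this price through memory, auxiliary variables or non-reversible moves. To cover these, define a \emph{sampler} as any algorithm that receives one draw $\theta_0\sim\cS_0$, makes queries, and returns a random probability measure $\hat\cS$. It has \emph{budget} $B$ on a class of instances if its expected total number of queries is always at most $B$. It is \emph{unbiased} if $\E\hat\cS=\cS_0$ on every instance in the class. The empirical measure of any exact MCMC method in equilibrium is an example, provided we count the queries that initialize its auxiliary variables. The \emph{risk} is the supremum of
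\[
\E\Big(\int\varphi\,d\hat\cS-\int\varphi\,d\cS_0\Big)^2
\]
over the class and over functions with $|\varphi|\le1$.

Call an instance \emph{well-conditioned up to radius $r$} if the prior is flat, the terms are convex, and $F$ is $\frac12$-strongly convex and agrees with a well-conditioned function on $\{|\theta|\le r\}$.

\begin{theorem}\label{thm:risk}
Fix $\beta>1$ and let $N\to\infty$, with $B=N^\beta$, $d=\lceil e^{\sqrt{\log N}}\rceil$ and $r=\sqrt d\log N$. Consider samplers with budget $B$ on the instances that are well-conditioned up to radius $r$.
\begin{enumerate}
\item[(a)] Every unbiased sampler has risk at least $N^{1-o(1)}/B$. Random walk MH with the full test has risk at most $N^{1+o(1)}/B$.
\item[(b)] The random walk chain with the test of Section~\ref{sec:test} and $\epsilon=B^{-2}$ has risk at most $N^{o(1)}/B$, with its setup charged to the budget.
\end{enumerate}
\end{theorem}

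On this class, therefore, the standard algorithm is essentially optimal among unbiased samplers, and being unbiased costs nearly a factor of $N$. Lemma~\ref{lem:unbiased} gives the lower bound for general $N,d,r$ and $B$.

\section{A Metropolis-Hastings Test with Learned Bounds}\label{sec:test}

In this section and the next, the prior and the proposal are arbitrary. Take subgradients $g_i\in\partial f_i(0)$ and define
\[
r_i(z)=f_i(z)-f_i(0)-\ip{g_i}{z},\qquad D_i(z)=f_i(z)+f_i(-z)-2f_i(0).
\]
Both functions are convex, $D_i$ is even, and $0\le r_i\le D_i$. The sum
\[
D(z)=\sum_iD_i(z)=F(z)+F(-z)-2F(0)
\]
depends only on the total log-likelihood. This is why $N$ will enter the cost only through logarithms. The MH ratio satisfies $\log\varrho=A+\sum_il_i$, where
\[
l_i=r_i(\theta)-r_i(\theta'),\qquad
A=\log\frac{\rho(\theta')q(\theta|\theta')}{\rho(\theta)q(\theta'|\theta)}+\sum_i\ip{g_i}{\theta-\theta'}.
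\]
After the setup, $A$ needs no queries and each $l_i$ needs two.

Fix a step scale $h\in(0,1]$. Extend the proposed move in both directions:
\[
v=(\theta'-\theta)/h,\qquad x=\theta+v,\qquad x'=\theta'-v.
\]
Reversing the move exchanges $x$ and $x'$. Since $\theta'=(1-h)\theta+hx$ and $\theta=(1-h)\theta'+hx'$, convexity and $0\le r_i\le D_i$ give
\begin{equation}\label{eq:increment}
|l_i|\le h\max\{D_i(x),D_i(x')\}.
\end{equation}

We bound $D_i$ by probing it outside the bulk of the posterior. Say that $s(\eta)>0$ is a \emph{dilation at level $\eta$} if, for a stationary pair,
\begin{equation}\label{eq:dilation}
\Pr\big(x\notin s(\eta)K\ \text{ or }\ x'\notin s(\eta)K\big)\le\eta
\end{equation}
for every closed symmetric convex set $K$ with $\gamma(K)\ge1/4$. Section~\ref{sec:design} gives explicit choices. To compute \emph{weights at level $\eta$}, let $k=2\lceil16\log(1/\eta)\rceil$ and draw independent probes $y_j=s(\eta)Z_j$, $j\le k$. Let $J$ index the $k/2$ probes with the smallest $D(y_j)$, and set
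\begin{equation}\label{eq:weights}
w_i=\frac8k\sum_{j\in J}D_i(y_j).
\end{equation}

Given a tolerance $\epsilon\in[0,1]$, put $\eta_1=1/(100N^2d)$ and $s_1=s(\eta_1)$. The setup computes two sets of bounds.
\begin{enumerate}
\item The \emph{working bounds} $b_i$ are $h$ times the weights at level $\eta_1$.
\item If $\epsilon>0$, the \emph{safety bounds} $\bar b_i$ are $h$ times the weights at level $\epsilon\eta_1$, and we write $s_2=s(\epsilon\eta_1)$. If $\epsilon=0$, they are $\bar b_i=\frac hd\sum_{j=1}^dD_i(s_1d\,e_j)$, where the $e_j$ are the coordinate vectors.
\end{enumerate}
Let $b=\sum_ib_i$, $\bar b=\sum_i\bar b_i$ and $\lambda_i=\bar b_i/2+2bb_i$. Algorithm~\ref{alg:test} is the decision phase. It computes each $l_i$ at most once.

\begin{algorithm}
\caption{MH test with learned bounds}\label{alg:test}
\begin{algorithmic}[1]
\STATE If $\epsilon=0$ and $x$ or $x'$ is outside $[-s_1,s_1]^d$, use the full test and stop.
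\STATE \emph{Audit.} Draw $\mathrm{Poisson}(4\bar b_i)$ copies of each index $i$. If a drawn index has $|l_i|>b_i$, use the full test and stop.
\STATE Draw afresh $\mathrm{Poisson}(2\lambda_i)$ copies of each index $i$. If a drawn index has $|l_i|>\bar b_i$, use the full test and stop.
\STATE Keep each copy from line 3 with probability $(2\lambda_i-l_i)/(4\lambda_i)$.
\STATE Accept with probability $\min\Big\{1,\ e^A\prod_{\text{kept copies}}\dfrac{2\lambda_i+l_i}{2\lambda_i-l_i}\Big\}$.
\end{algorithmic}
\end{algorithm}

Lines 3--5 are the Poisson test of \citet{tuna}, with control variates as in \citet{prado}. What we add is the construction of the bounds and the audit. The audit lets the large safety bounds enter the cost linearly, so that only the small working bounds are squared. Bounding a convex function from its values goes back to adaptive rejection sampling \citep{gilks}, and \citet{jlls} obtain importance weights for sums of norms by sampling from a log-concave measure. \citet{ccdr} obtain logarithmic dependence on the accuracy when a stochastic oracle with light tails is given.

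\section{Error Analysis and Test Design}\label{sec:analysis}

\subsection{Error and Cost}

Let $\Lambda(s)$ be the least number with $\Pr(D(sZ)\le\Lambda(s))\ge3/4$, and let $\Gamma=\frac1d\sum_jD(s_1d\,e_j)$. The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For any convex terms, prior and proposal, the following hold.
\begin{enumerate}
\item[(a)] There is an acceptance function $a^*$, depending on the setup, that satisfies detailed balance and $P_a/2\le a^*\le P_a$. Algorithm~\ref{alg:test} has $a=a^*$ outside a symmetric set of pairs of expected stationary probability at most $\epsilon/50$. In particular its error is at most $\epsilon$.
\item[(b)] The expected number of $l_i$ computed at a stationary pair is at most $N$, and at most
\[
1+64h^2\Lambda(s_1)^2+\begin{cases}20h\Lambda(s_2)&\text{if }\epsilon>0,\\ 5h\Gamma&\text{if }\epsilon=0.\end{cases}
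\]
\item[(c)] Started from $\cS_0$, the chain can be coupled to agree with the $a^*$ chain for $T$ steps with probability at least $1-T\epsilon/50$. If full-data MH has spectral gap $\kappa>0$, the $T$-step average of any $|\varphi|\le1$ has mean squared error at most $4/(\kappa T)+T\epsilon$.
\end{enumerate}
\end{theorem}

\subsection{Choosing the Dilation}\label{sec:design}

The dilation depends at most logarithmically on the dimension (see Appendix~\ref{app:dilation}).

\begin{proposition}\label{prop:dilation}
Suppose that for a stationary pair, $\ip{u}{\theta}$ and $\ip{u}{v}$ have sub-Gaussian norm at most $L$ for all unit vectors $u$. Then $s(\eta)=CL\sqrt{\log(2/\eta)}$ is a dilation. If instead $\theta$ and $v$ are each log-concave with second moment matrix at most $I$, then $s(\eta)=C\log^{3/2}(2d)\log(2/\eta)$ is a dilation.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:curve}(a)]
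Take $h=d^{-1/2}$, so that $v=Z$. A well-conditioned posterior is strongly log-concave with bounded mean, so Proposition~\ref{prop:dilation} applies with $L=C$. Writing $\ell=\log(1/\epsilon)$, we have $s_1^2\le C\log N$ and $s_2^2\le C(\ell+\log N)$. Since $D(z)\le\frac32|z|^2$ and $\Pr(|Z|\le2\sqrt d)\ge3/4$,
\begin{equation}\label{eq:growth}
\Lambda(s)\le6s^2d,\qquad \Gamma\le\tfrac32s_1^2d^2.
\end{equation}
If $\ell\le d$, run the test with tolerance $\epsilon$, at cost at most $C(d\log^2N+\sqrt d\,\ell)$. Otherwise run it with tolerance $0$, at cost at most $C(d\log^2N+d^{3/2}\log N)$. In both cases the cost is at most $2N$, and the setup makes at most $C(d+\log N)$ passes through the data.

Finally, $F(\theta')-F(\theta)\le h\ip{\nabla F(\theta)}{Z}+3|Z|^2/(4d)$. Given $\theta$ and $|Z|$, the first term is nonpositive with probability at least $1/2$. Jensen's inequality gives $\E P_a\ge\frac12e^{-3/4}>0.23$. So the acceptance rate is at least $0.115-\epsilon/50>1/10$.
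\end{proof}

\section{Example: Non-Smooth Losses}\label{sec:example}

Theorem~\ref{thm:upper} needs no smoothness, so it covers quantile regression and the hinge loss. For losses with discontinuous subgradients, \citet{zt} obtain a consistent approximation with minibatches larger than $\sqrt N$. They do not assume convexity. With convexity, polylogarithmic minibatches give an exact chain (see Appendix~\ref{app:example}).

\begin{corollary}\label{cor:iid}
Fix $d$. Let the terms be i.i.d.\ convex functions of a parameter $\vartheta$. Assume that their expectation is finite, has a minimizer $\vartheta^*$, and is twice differentiable there with positive definite Hessian. Assume that they have measurable subgradients of finite variance at each point near $\vartheta^*$, and that the prior density is bounded, and is continuous and positive at $\vartheta^*$. Use coordinates $\theta=\sqrt N(\vartheta-\hat\vartheta)$, where $\hat\vartheta$ is $\sqrt N$-consistent, and propose $\theta'=\theta+hZ$ with $h$ fixed. Then Algorithm~\ref{alg:test} with $\epsilon=0$ and $s_1=20\log N$ satisfies detailed balance, has at least half the spectral gap of full-data MH, and has cost $O_P(\log^4N)$.
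\end{corollary}

\section{Conclusions and Future Work}\label{sec:conclusion}

We have found the optimal cost of a random walk MH decision on well-conditioned posteriors, from error $1/d$ down to exactness. We have also shown that unbiasedness can cost almost a factor of $N$ in risk. In both cases the exact algorithm spends its budget ruling out features of the likelihood that have almost no posterior mass.

The lower bounds are for black-box terms, and analytic knowledge of a model can circumvent them. Theorem~\ref{thm:curve}(b) does not cover tests that remember earlier decisions. Theorem~\ref{thm:risk}(a) does cover them, but it does not cover estimators with negative weights. We leave open the optimal cost per effective sample on the globally well-conditioned class when memory is allowed.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We need one lemma for the setup and one for the decision.

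\begin{lemma}\label{lem:weights}
The weights at level $\eta$ satisfy $\Pr(\sum_iw_i>4\Lambda(s(\eta)))\le\eta$. For an independent stationary pair, $\Pr(|l_i|>hw_i\text{ for some }i)\le2N\eta$.
\end{lemma}

\begin{proof}
Write $s=s(\eta)$. By Hoeffding's inequality, at least half the probes have $D(y_j)\le\Lambda(s)$, except with probability $e^{-k/8}\le\eta$. On that event $\sum_iw_i=\frac8k\sum_{j\in J}D(y_j)\le4\Lambda(s)$.

Fix $i$, and let $t_i$ be the least number with $\Pr(D_i(sZ)\le t_i)\ge1/4$. By \eqref{eq:weights}, at most $k/8$ probes in $J$ have $D_i(y_j)>w_i$. So at least $3k/8$ probes have $D_i(y_j)\le w_i$. If $w_i<t_i$, they all have $D_i(y_j)<t_i$, which for each probe has probability at most $1/4$. Hence $\Pr(w_i<t_i)\le e^{-k/32}\le\eta$.

If $w_i\ge t_i$, the closed symmetric convex set $K=\{z:D_i(sz)\le w_i\}$ has $\gamma(K)\ge1/4$. By \eqref{eq:dilation} and \eqref{eq:increment}, $|l_i|>hw_i$ then has conditional probability at most $\eta$. Now sum over $i$.
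\end{proof}

\begin{lemma}\label{lem:decision}
If $|l_i|\le\bar b_i$ for all $i$, then Algorithm~\ref{alg:test} satisfies $a(\theta,\theta')=\varrho\,a(\theta',\theta)$ and $P_a/2\le a(\theta,\theta')\le P_a$.
\end{lemma}

\begin{proof}
The condition in line 1 is symmetric in the pair, so we may assume that the algorithm passes it. Indices with $\lambda_i=0$ have $l_i=0$ and can be ignored.

The vector $n$ of kept counts has law $P=\bigotimes_i\mathrm{Poisson}(\lambda_i-l_i/2)$. For the reverse move it has law $P'=\bigotimes_i\mathrm{Poisson}(\lambda_i+l_i/2)$. The ratio in line 5 equals $\varrho P'(n)/P(n)$, so lines 3--5 accept with probability
\[
a_1=\sum_n\min\{P(n),\varrho P'(n)\}.
\]
This satisfies detailed balance. As in \citet{yw}, it also gives $(1-d_v(P,P'))P_a\le a_1\le P_a$, where $d_v$ is total variation distance.

Put $X=\sum_{i:|l_i|>b_i}\bar b_i$. The bound on total variation by the Hellinger affinity gives
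\[
d_v(P,P')^2\le1-\exp\Big(-\sum_i\big(\sqrt{\lambda_i+l_i/2}-\sqrt{\lambda_i-l_i/2}\big)^2\Big)\le\sum_i\frac{l_i^2}{2\lambda_i}\le\frac14+X.
\]
The last step uses $2\lambda_i\ge4bb_i$ when $|l_i|\le b_i$, and $2\lambda_i\ge\bar b_i$ otherwise.

The audit is passed with probability $e^{-4X}$ in either direction. Thus $a=(1-e^{-4X})P_a+e^{-4X}a_1$ satisfies detailed balance, and
\[
P_a\ge a\ge\big(1-e^{-4X}\sqrt{1/4+X}\big)P_a\ge P_a/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Let $\epsilon>0$, and let $V$ be the symmetric set of pairs at which some $|l_i|>\bar b_i$. By Lemma~\ref{lem:weights} its expected probability is at most $2N\epsilon\eta_1\le\epsilon/50$. Set $a^*=P_a$ on $V$ and $a^*=a$ elsewhere, and apply Lemma~\ref{lem:decision}. The error is at most twice the expected probability of $V$.

Let $\epsilon=0$. For $z\in[-s_1,s_1]^d$, convexity and evenness give
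\[
D_i(z)\le\frac1d\sum_jD_i(dz_je_j)\le\frac1d\sum_jD_i(s_1d\,e_j).
\]
By \eqref{eq:increment}, every pair that passes line 1 satisfies the hypothesis of Lemma~\ref{lem:decision}. So we can take $a^*=a$, whatever the value of $s_1$.

(b) Lines 2 and 3 together draw at most $5\bar b+4b^2$ indices on average. Except with probability $2\eta_1$ we have $b\le4h\Lambda(s_1)$, and either $\bar b\le4h\Lambda(s_2)$ or $\bar b=h\Gamma$, according to the case. Applying \eqref{eq:dilation} to the slabs $\{|z_j|\le1\}$ shows that line 1 calls the full test with probability at most $d\eta_1$. By Lemma~\ref{lem:weights}, lines 2 and 3 call it with probability at most $4N\eta_1$. All these exceptions contribute at most $N(2+d+4N)\eta_1\le1$.

(c) Given the setup, the $a^*$ chain is stationary. The two chains can be kept equal until it proposes a pair in $V$, and a union bound gives the coupling. The Dirichlet form of the $a^*$ chain is at least half that of full-data MH, so its gap is at least $\kappa/2$. By the spectral theorem its average has variance at most $4/(\kappa T)$. Failure of the coupling adds at most $4T\epsilon/50$.
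\end{proof}

\section{Proof of Proposition~\ref{prop:dilation}}\label{app:dilation}

Let $K$ be closed, symmetric and convex with $\gamma(K)\ge1/4$. It contains the ball of radius $0.3$, since otherwise it would lie in a slab of Gaussian measure less than $1/4$. Its gauge is therefore a seminorm $\|z\|=\sup_{y\in K^\circ}\ip{z}{y}$ with $|y|\le10/3$ on $K^\circ$. Gaussian concentration and $\Pr(\|Z\|\le1)\ge1/4$ give $\E\|Z\|\le7$. Since $x'=\theta-(1-h)v$, both $\|x\|$ and $\|x'\|$ are at most $\|\theta\|+\|v\|$. So it suffices to bound the tail of $\|Y\|$ for $Y=\theta$ and $Y=v$.

Talagrand's comparison inequality \citep[Section 8.6]{vershynin} states that if the unit marginals of $Y$ have sub-Gaussian norm at most $L$, then with probability at least $1-2e^{-t^2}$,
\[
\sup_{y\in K^\circ}\ip{Y}{y}\le CL\Big(\E\sup_{y\in K^\circ}\ip{Z}{y}+t\sup_{y\in K^\circ}|y|\Big).
\]
This proves the first claim.

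For centered log-concave $Y$ with covariance at most $I$, \citet[Eqns.~3 and 15]{el} prove
\[
\E\|Y\|\le C\Big(\log(2d)\sum_{j\le d}\sigma_j^2/j\Big)^{1/2}\E\|Z\|,
\]
where $\sigma_j$ is the thin-shell constant in dimension $j$. The bound extends from norms to seminorms by approximation. \citet{klartag} gives $\sigma_j^2\le C\log(2j)$. The mean of $Y$ has length at most $1$, so $\E\|Y\|\le C\log^{3/2}(2d)$ without centering. Borell's inequality, $\Pr(\|Y\|>t\,\E\|Y\|)\le Ce^{-ct}$, gives the second claim. \qed

\section{Proof of Theorem~\ref{thm:curve}(b)}\label{app:lower}

Fix a valid test. Let $m$ be the supremum of its cost over well-conditioned instances, and let $h=d^{-1/2}$. In this appendix, acceptance probabilities are averaged over the setup. By Jensen's inequality this does not increase \eqref{eq:error}.

\subsection{The Cost of Any Accurate Decision}

We hide more random signs in the likelihood than the setup can read. Detailed balance forces the decision to be correlated with the signs at the current state.

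\begin{lemma}\label{lem:variance}
$m+1\ge cd/\log^8Q$.
\end{lemma}

\begin{proof}
Let $k=\lceil\log_2Q\rceil+1$. We may assume $d\ge Ck^8$ with $C$ large, since otherwise there is nothing to prove.

\emph{The instances.} Split the coordinates into $n=\lfloor d/(k+1)\rfloor$ blocks $(x^j,y_j)\in\R^k\times\R$ and a remainder. Fix a smooth even $\chi:\R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. Put
\[
u_j(\theta)=\delta\sin(y_j)\prod_{l=1}^k\chi(kx^j_l),\qquad\delta=c/k^3.
\]
Each second partial derivative is at most $C\delta k^2$ in size. So we can choose $c$ such that $|u_j|\le\frac12$ and $\|\nabla^2u_j\|\le\frac12$.

Let $\sigma_1,\dots,\sigma_n:\{\pm1\}^k\to\{\pm1\}$ be independent, uniformly random odd functions. Each consists of $2^{k-1}$ free bits. Write $\tau_j=\sigma_j(\sgn x^j)$ and set
\[
f_j(\theta)=\tfrac12(|x^j|^2+y_j^2)+\tau_ju_j(\theta),\qquad j\le n.
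\]
Add half the squared norm of the remaining coordinates to $f_1$, and let the other terms be zero. All terms are smooth, convex and even, and the instance is well-conditioned. A query reveals at most one free bit, and we let the test see that bit.

By the substitution $y_j\mapsto-y_j$, the normalizing constant does not depend on $\sigma$, and $\sgn x^j$ is uniform under every posterior. Draw $\sigma$ and then a stationary pair. Conditionally on the pair, all free bits are independent, and $\tau_j$ has mean $-\tanh u_j(\theta)$.

\emph{A consequence of detailed balance.} Let $J$ be the set of blocks in which $\sgn x^j$ is the same at $\theta$ and at $\theta'$. Write $u_j=u_j(\theta)$ and $u_j'=u_j(\theta')$, and define
\[
G=\sum_{j\in J}\sgn(u_j'-u_j)\Big(\tau_j+\tanh\frac{u_j+u_j'}2\Big).
\]
Then $|G|\le2n$, and $G$ changes sign when the pair is reversed. If $\mathcal A$ is the indicator of acceptance, \eqref{eq:error} therefore gives $\E[\mathcal AG]\le n\epsilon$. Write $G=G_1+G_2$, where
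\[
G_1=\sum_{j\in J}\sgn(u_j'-u_j)(\tau_j+\tanh u_j).
\]
Since $\tanh'\ge\frac12$ on $[-\frac12,\frac12]$, we have $G_2\ge\frac14\sum_{j\in J}|u_j'-u_j|$.

\emph{The term $G_1$.} We use the decision tree argument of \citet{os}. Condition on the pair and on the internal randomness of the test. The two phases together form a decision tree on independent bits, and the summands of $G_1$ are centered with variance at most $1$. Unread bits contribute nothing to $\E[\mathcal AG_1]$. The summands whose bits are read, added in the order of reading, form a martingale. By Cauchy-Schwarz, $|\E[\mathcal AG_1]|^2$ is at most the expected number of the $\tau_j$ that are read.

The decision phase reads at most $m$ of them on average. Given $\sigma$, the setup is independent of $\theta$, so it reads at most $Q2^{1-k}\le1$ of them on average. Hence $|\E[\mathcal AG_1]|\le\sqrt{m+1}$.

\emph{The term $G_2$.} Call block $j$ good if $|y_j|\le\frac12$, every $|x_l^j|\ge2/k$, the proposal moves every $x^j_l$ by at most $1/k$, and it increases $y_j$ by an amount in $[h,2h]$. A good block lies in $J$ and has $|u_j'-u_j|\ge\delta h/2$.

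Given $\sigma$, the blocks are independent, and each has density at least $e^{-1}$ times the Gaussian density. Since $(1-1.6/k)^k\ge0.04$ and $1-k^3/d\ge\frac12$, each block is good with probability at least an absolute constant. As $n$ is large, Chebyshev's inequality gives $G_2\ge cn\delta h$ with probability at least $0.95$. Also $G_2\ge0$ and $\E\mathcal A\ge0.1$. Thus $\E[\mathcal AG_2]\ge c'n\delta h$.

Together these bounds give $\sqrt{m+1}\ge n(c'\delta h-\epsilon)$. We have $\epsilon\le1/d\le c'\delta h/2$, so $m+1\ge cn^2\delta^2/d\ge cd/k^8$.
\end{proof}

\subsection{The Cost of a Small Error}

Next we hide a steep slope in a few terms, inside a cone that the setup is unlikely to probe. For $w>0$, let $H_w$ be a smooth convex function with
\[
H_w=0\text{ on }(-\infty,0],\qquad H_w'=1\text{ on }[w,\infty),\qquad H_w''\le2/w.
\]
Then $y-w\le H_w(y)\le\max(y,0)$.

We will twice use the following fact. Suppose $W\ge0$ is invariant under orthogonal maps fixing a unit vector $u$, and vanishes where $\ip uz\le0$. Then the distribution proportional to $e^{-W}\gamma$ has its mean on the line through $u$, and
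\begin{equation}\label{eq:mean}
|\text{mean}|\le\frac{\E\max(\ip uZ,0)}{1/2}<1.
\end{equation}

\begin{lemma}\label{lem:range}
Let $k=\log(100Q)$ and $t^2=\min\{\log(1/\epsilon)/20,\ d/16\}$. If $t^2\ge\max(1536\sqrt d,128k)$, then $m\ge c\min(N,\ t^2\sqrt d/k)$.
\end{lemma}

\begin{proof}
\emph{The instances.} The hypothesis forces $d>10^8$. The base instance has $f_i(z)=|z|^2/(2N)$ and posterior $\gamma$. Set
\[
p=\frac1N\Big\lceil\frac{192kN}{t^2\sqrt d}\Big\rceil,\qquad R=\frac{48\sqrt d}{pt},\qquad w=\frac{Rt}8.
\]
Then $p\le3/\sqrt d$, $Rt\ge16d$ and $R\le dt/(4k)$. Choose a uniform unit vector $u$, and independently a uniform set $I$ of $pN$ indices. In the perturbed instance, add $H_w(g(z))/N$ to $f_i$ for each $i\in I$, where
\[
g(z)=R(\ip uz-t/4)-|z|^2/2.
\]
The Hessian of such a term is $\big((1-H_w')\mathrm{Id}+H_w''\nabla g\nabla g^T\big)/N$, so the term is convex. Where $g>0$ we have $|\nabla g|=|Ru-z|\le R$. So the eigenvalues of the total Hessian lie between $1-p\ge\frac12$ and
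\[
1+2pR^2/w=1+768\sqrt d/t^2\le\tfrac32.
\]
By \eqref{eq:mean} the instance is well-conditioned. We mark its quantities with a tilde.

\emph{The setup misses the perturbation.} If $g(z)>0$, then
\[
\ip uz>\frac t4+\frac{|z|^2}{2R}\ge|z|\sqrt{\frac t{2R}}\ge|z|\sqrt{\frac{2k}d}.
\]
The spherical cap bound $\Pr(u_1\ge y)\le e^{-dy^2/2}$ shows that this has probability at most $e^{-k}$ for fixed $z$. So the setup, run on the base instance, queries a point with $g>0$ with probability at most $0.01$.

\emph{Moves that climb the slope.} For a stationary pair of the base instance, write $\hat\theta=\theta/|\theta|$ and $Z=\zeta_1\hat\theta+\zeta_2\hat z$, where $\hat z\perp\hat\theta$ is a unit vector and $\zeta_2\ge0$. Call the pair typical if
\[
\sqrt d/2\le|\theta|\le2\sqrt d,\qquad|\zeta_1|\le3,\qquad\zeta_2\ge\sqrt d/2,\qquad|Z|\le2\sqrt d.
\]
This has probability at least $0.99$. Let $E_u$ be the set of typical pairs with
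\begin{equation}\label{eq:frame}
t\le\sqrt d\,\ip u{\hat\theta}\le6t,\qquad t\le\sqrt d\,\ip u{\hat z}.
\end{equation}
By rotation invariance, \eqref{eq:frame} has the same probability $\omega$ whether we fix the pair and randomize $u$, or fix $u$ and randomize the pair. To bound $\omega$, write $u$ as a normalized Gaussian vector in a basis starting with $\hat\theta,\hat z$. It suffices that the first two coordinates lie in $[2t,2t+1]$ and that the rest have squared norm in $[d/4,2d]$. Hence $\omega\ge e^{-9t^2}/13$.

On $E_u$ we have $t/2\le\ip u\theta\le12t$ and $\ip uZ\ge t/2-3\ge t/4$. Also $\Delta=(|\theta'|^2-|\theta|^2)/2$ lies in $[-6,8]$. It follows that $g(\theta)\ge Rt/4-2d\ge w$, and that $g(\theta')-g(\theta)\ge Rt/(4\sqrt d)-8\ge0$. Both points are thus on the linear part of $H_w$, and
\[
\tilde F(\theta')-\tilde F(\theta)=(1-p)\Delta+pR\ip uZ/\sqrt d\ge-6+12=6.
\]
Moreover $pH_w(g(\theta))\le12pRt\le t^2$, so $\tilde\cS_0(\theta)\ge e^{-t^2}\gamma(\theta)$. The reverse move is accepted with probability at most $1$, and $q$ is symmetric. Therefore
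\begin{equation}\label{eq:climb}
\epsilon\ge\iint_{E_u}\tilde\cS_0(\theta)q(\theta'|\theta)\,(\tilde a-e^{-6})_+\ge e^{-t^2}\iint_{E_u}\gamma(\theta)q(\theta'|\theta)\,(\tilde a-0.01).
\end{equation}

\emph{Averaging.} Run the test on both instances with the same pair and the same randomness. The runs agree unless the base run queries a point with $g>0$ in its setup, or a term in $I$ in its decision. We average the last integral in \eqref{eq:climb} over $u$ and $I$.

Acceptance in the base run contributes at least $(0.1-0.01)\omega$. The setup is independent of the pair, so the first exception removes at most $0.01\omega$. The base run is independent of $(u,I)$, so the second removes at most $pm\omega$. The constant removes at most $0.01\omega$. Thus
\[
e^{-20t^2}\ge\epsilon\ge e^{-t^2}\omega\,(0.07-pm).
\]
This forces $pm\ge0.05$. The lemma follows from $p\le192k/(t^2\sqrt d)+1/N$.
\end{proof}

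\begin{proof}[Proof of Theorem~\ref{thm:curve}(b)]
With $t$ and $k$ as in Lemma~\ref{lem:range}, $m^*\le d+20\min(N,t^2\sqrt d)$. If the hypothesis of that lemma holds, add the bounds of Lemmas~\ref{lem:variance} and~\ref{lem:range}. If it fails, then $m^*\le C(d+k\sqrt d)\le C(d+k^2)$, and we use Lemma~\ref{lem:variance} together with $m+1\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

\subsection{A Lower Bound for All Unbiased Samplers}

\begin{lemma}\label{lem:unbiased}
Let $d\ge C$, $r\ge2\sqrt d$, $B\ge N$ and $\xi=\sqrt d/(32r)$. On the instances that are well-conditioned up to radius $r$, every unbiased sampler with budget $B$ has risk at least
\[
\xi^{4j}\frac N{5B}-\Big(\frac{2j}d\Big)^j\qquad\text{for every integer }j\ge1.
\]
\end{lemma}

\begin{proof}
The base instance is $f_i(z)=|z|^2/(2N)+2(|z|-r)_+$. Its posterior $\cS_0$ is rotation invariant, and gives mass at least $0.9$ to the shell $\Sigma=\{\sqrt d/2\le|\theta|\le2\sqrt d\}$. All expectations below refer to a run on this instance.

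Choose a term $i$ that is queried at most $B/N$ times on average. Let $X$ consist of $\theta_0$ and the points at which $f_i$ is queried, so that $\E|X|\le2B/N$. Write $\hat z=z/|z|$. Say that $\theta$ is \emph{covered} if $\ip{\hat\theta}{\hat z}\ge\xi$ for some nonzero $z\in X$.

\emph{Most of the output is covered.} Let $t=\sqrt d/8$, so that $\xi=t/(4r)$. For a unit vector $u$, replace the single term $f_i$ by
\[
\tilde f_i(z)=\frac{|z|^2}{2N}+\max\big\{2(|z|-r)_+,\ H_4(\ip uz-t)\big\}.
\]
This term is convex, and the new total is $1$-strongly convex. On the ball of radius $r$ the total is $|z|^2/2+H_4(\ip uz-t)$, which is well-conditioned by \eqref{eq:mean} and $H_4''\le\frac12$. So the new instance is in the class.

We have $\tilde f_i\ge f_i$, with equality outside the closed set
\[
U_u=\{z:|z|\le2r,\ \ip uz\ge t\}.
\]
Hence $\tilde\cS_0\ge\cS_0$ outside $U_u$, and $\tilde\cS_0\le2e^{f_i-\tilde f_i}\cS_0$ everywhere. On the cap $C_u=\{\theta\in\Sigma:|\hat\theta-u|\le\xi\}$ we have $\ip u\theta\ge2t$. So for large $d$,
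\[
\tilde\cS_0(C_u)\le2e^{4-t}\cS_0(C_u)\le0.1\,\cS_0(C_u).
\]
A base run with $X\cap U_u=\emptyset$ is also a run on the perturbed instance, where its starting point is at least as likely. Since $\hat\cS$ is nonnegative, and unbiased on the perturbed instance,
\[
\E\big[\hat\cS(C_u)\mathbf 1\{X\cap U_u=\emptyset\}\big]\le\tilde\cS_0(C_u)\le0.1\,\cS_0(C_u).
\]
If $z\in X\cap U_u$ and $\theta\in C_u$, then $\ip{\hat\theta}z\ge t-2r\xi=t/2\ge\xi|z|$, so $\theta$ is covered. Consequently $\E\hat\cS(\text{uncovered points of }C_u)\le0.1\,\cS_0(C_u)$.

Every point of $\Sigma$ lies in $C_u$ for the same positive fraction of unit vectors $u$. Averaging over $u$ gives $\E\hat\cS(\text{uncovered points of }\Sigma)\le0.1$. Since $\E\hat\cS(\Sigma)\ge0.9$, the mass $M$ that $\hat\cS$ gives to covered points has $\E M\ge0.8$.

\emph{A covered output has high variance.} Let $\mathcal G$ be a tensor of order $2j$ with independent standard Gaussian entries, and let $\varphi(\theta)=\sgn\ip{\mathcal G}{\hat\theta^{\otimes2j}}$. With $\mathcal K(\theta,\theta')=\ip{\hat\theta}{\hat\theta'}^{2j}$,
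\[
\E_{\mathcal G}\,\varphi(\theta)\varphi(\theta')=\tfrac2\pi\arcsin\mathcal K\in\big[\tfrac2\pi\mathcal K,\ \mathcal K\big].
\]
By unbiasedness, the mean squared error averaged over $\mathcal G$ is at least
\begin{equation}\label{eq:kernel}
\frac2\pi\,\E\iint\mathcal K\,d\hat\cS\,d\hat\cS-\iint\mathcal K\,d\cS_0\,d\cS_0.
\end{equation}
The second integral is $(2j-1)!!/\big(d(d+2)\cdots(d+2j-2)\big)\le(2j/d)^j$.

Partition the covered points into sets $A_z$, $z\in X$, such that $z$ covers $A_z$. Pairing with the unit tensor $\hat z^{\otimes2j}$ shows that
\[
\iint_{A_z\times A_z}\mathcal K\,d\hat\cS\,d\hat\cS=\Big|\int_{A_z}\hat\theta^{\otimes2j}\,d\hat\cS\Big|^2\ge\xi^{4j}\hat\cS(A_z)^2.
\]
Since $\mathcal K\ge0$, two applications of Cauchy-Schwarz give
\[
\E\iint\mathcal K\,d\hat\cS\,d\hat\cS\ge\xi^{4j}\,\E\frac{M^2}{|X|}\ge\xi^{4j}\frac{(\E M)^2}{\E|X|}\ge0.32\,\xi^{4j}\frac NB.
\]
Substituting in \eqref{eq:kernel} proves the lemma.
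\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

For the lower bound, take $j=\lceil2\beta\sqrt{\log N}\rceil$ in Lemma~\ref{lem:unbiased}. Then $\xi^{4j}=(32\log N)^{-4j}=N^{-o(1)}$, while $(2j/d)^j=N^{-2\beta+o(1)}$ is negligible.

For the upper bounds, let $\bar F$ be a well-conditioned function that agrees with $F$ on the ball of radius $r$, and let $\bar\cS\propto e^{-\bar F}$. Constants may now depend on $\beta$. A $\frac12$-strongly log-concave distribution has mean squared distance at most $2d$ from its mode. So the minimizer of $\bar F$ has norm at most $1+\sqrt{2d}$, and it also minimizes $F$. By concentration, both $\cS_0$ and $\bar\cS$ put mass at most $e^{-cr^2}$ outside the ball of radius $r/2$. Their total variation distance is therefore at most $2e^{-cr^2}$. A proposed step is longer than $r/2$ with probability at most $e^{-cr^2}$. These quantities are smaller than every power of $1/N$.

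We use the following result of \citet[Theorem 1]{alpw}. For a $\mu$-strongly convex, $L$-smooth potential, random walk MH with step $\varsigma Z/\sqrt{Ld}$ has spectral gap at least $c\varsigma^2e^{-2\varsigma^2}\mu/(Ld)$. For $\bar\cS$ and the step $Z/\sqrt d$, the gap is thus at least $c/d$.

Now $\bar\cS$ is the posterior of the \emph{same} terms $f_i$ under the prior $\bar\rho=e^{F-\bar F}$. Apply Theorem~\ref{thm:upper} with this prior and $\epsilon=B^{-2}$. By Proposition~\ref{prop:dilation}, $s_1,s_2\le C\sqrt{\log N}$. The bound on $\Lambda(s)$ in \eqref{eq:growth} only involves the ball of radius $2s\sqrt d$, so it holds for $s_1$ and $s_2$ when $N$ is large. The setup therefore costs at most $CN\log N=o(B)$, and a stationary step costs at most $Cd\log^2N$. With $T=\lfloor cB/(d\log^2N)\rfloor$ steps, the mean squared error is at most
\[
Cd/T+T\epsilon\le\frac{Cd^2\log^2N}B=\frac{N^{o(1)}}B.
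\]

The algorithm actually uses the flat prior and starts from $\cS_0$. But $\bar\rho=1$ on the ball of radius $r$, so the two runs agree while their starting points agree and all states and proposals stay in that ball. By Theorem~\ref{thm:upper}(c) and the stationarity of the $a^*$ chain, the actual run agrees with that chain except with probability $T\epsilon+CTe^{-cr^2}\le2/B$. This event, and the change of target, add $O(1/B)$ to the risk. The event adds $O(NT/B)=o(B)$ to the expected number of queries, so the budget is met when $c$ is small. This proves (b).

The same coupling, applied to full-data MH with $T=\lfloor B/(2N)\rfloor$ steps, gives risk at most $CNd/B$. This completes (a). \qed

\section{Proof of Corollary~\ref{cor:iid}}\label{app:example}

Detailed balance and the comparison of gaps hold for any $s_1$, by Appendix~\ref{app:upper}. It remains to bound the cost. Here constants may depend on $d$ and on the model.

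Put $z=\sqrt N(\vartheta-\vartheta^*)$, so that $\theta=z-z_0$ with $z_0=O_P(1)$. Subtract from each term its supporting affine function at $\vartheta^*$. The total loss, less its value at $\vartheta^*$, becomes $\ip{\zeta_N}z+W_N(z)$, where $\zeta_N=O_P(1)$ and $W_N$ is convex and nonnegative. By twice differentiability, $\E W_N(z)\le C|z|^2$ for $|z|\le c\sqrt N$. Under our assumptions $W_N(z)\to\frac12z^T\mathcal Hz$ in probability, uniformly on compact sets, where $\mathcal H$ is the Hessian of the expected loss \citep[proof of asymptotic normality]{niemiro}.

So with probability arbitrarily close to one, for large $N$, the total loss is bounded on some fixed ball and exceeds $2|z|$ on its boundary. By convexity it then exceeds $2|z|$ outside the ball. With the assumptions on the prior, this gives $\cS_0(|\theta|>y)\le O_P(1)e^{-y}$, uniformly in $y$. Every set $K$ in \eqref{eq:dilation} contains the ball of radius $0.3$, and $|x|,|x'|\le|\theta|+|Z|$. For $s_1=20\log N$, the probability in \eqref{eq:dilation} is therefore $O_P(N^{-3})$. So $s_1$ is a dilation at level $\eta_1$ with probability tending to one.

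Finally, $D(y)\le W_N(z_0+y)+W_N(z_0-y)$. With probability tending to one, $\Lambda(s_1)$ and $\Gamma$ are thus at most twice the maximum of $W_N$ on $[-C\log N,C\log N]^d$. This maximum is attained at one of the $2^d$ vertices, so it is $O_P(\log^2N)$. Theorem~\ref{thm:upper}(b) gives the result. \qed

\end{document}
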